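# A Power Law for the Gauss-Newton Method with Learned Exploration Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The second Gauss-Newton method of Furmston and Lever, like the EM-algorithm, converges linearly to a non-degenerate interior optimum of a Markov decision process. In continuous control, however, both methods often learn the covariance of a Gaussian policy along with its mean. They can then approach a deterministic policy on the boundary of the parameter space, and we find their rate of convergence in this case. Whatever constant step size is chosen, the learned covariance turns the second Gauss-Newton method into a Kronecker-factored form of the *first*, run with step size $1/k$. From almost every start near a regular optimum, the optimality gap has exact order $k^{-\min(1,2\lambda)}$, where $\lambda$ is the smallest eigenvalue of the Hessian relative to the Kronecker-factored matrix. Every exponent in $(0,1]$ occurs in two-step problems. Globally, the worst-case time for the monotone forms of these methods to reach a gradient of size $\epsilon$ is exponential in $\epsilon^{-2}$, with matching upper and lower bounds. A rule for skipping covariance updates, with no tuning parameters, restores the rate $1/k$ and lowers the worst case to $O(\epsilon^{-4})$.

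## 1 Introduction

Policy search in a Markov decision process (MDP) with continuous actions usually explores by adding Gaussian noise to a parametric controller. The right amount of noise is rarely known, so its covariance is commonly learned with the controller. This is standard in methods derived from Expectation Maximization (EM) (Dayan and Hinton, 1997; Peters and Schaal, 2007), a family surveyed by Nenu et al. (2026). Practitioners have long observed that the noise can disappear before the controller is good (Abdolmaleki et al., 2018).

Furmston and Lever (2015) introduced two Gauss-Newton methods for MDPs. The first removes a cross term from the Hessian. The second uses a value-weighted Fisher matrix and agrees with EM to first order. They showed that the second method converges linearly, for any step size in $(0,2)$, near a stationary point with negative-definite Hessian. Their manipulator and robot arm experiments both learn the covariance. If the best policy is deterministic, though, the derivative with respect to the covariance need not vanish there, and the theorem does not apply.

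We therefore ask what the method does as it removes its own noise. The answer links the two methods: the eigenvalue that gives the first a linear rate becomes the *exponent* of a power law for the second. Our results are these.

- In Section 3 we compute the updates for Gaussian policies and explain why the relevant optima lie on the boundary.
- In Section 4.1 we find the asymptotics of the covariance, the mean and the objective. There is a transition at $\lambda=1/2$.
  - Above it, the relative gap is asymptotic to $dT/(2\alpha k)$, where $d$ is the action dimension, $T$ an effective horizon and $\alpha$ the step size.
  - Below it, the gap has order $k^{-2\lambda}$ for every constant step size.
- In Section 4.2 we show that learning the covariance raises the worst-case iteration count from $O(\epsilon^{-2})$ to an exponential in $\epsilon^{-2}$. We also give an example in which sampled EM stalls permanently unless its batches are exponentially large in the condition number.
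- In Section 4.3 we remove the slowdown of the exact methods by delaying the covariance update.
- In Section 5 we compare these results with earlier analyses.

## 2 Preliminaries and Background

Section 2.1 fixes the model and Section 2.2 recalls the algorithms.

### 2.1 Markov Decision Processes

An MDP has a measurable state space $\mathcal S$, actions in $\mathbb R^d$, an initial distribution $D$, a transition kernel $P$, a bounded reward $R\ge0$ and a discount $\gamma\in(0,1)$. For policy parameters $w$, we write $V$, $Q$ and $A=Q-V$ for the value, state-action value and advantage functions. The discounted state-action occupancy is $p_\gamma=\sum_{t\ge1}\gamma^{t-1}p_t$, and the objective is $U(w)=\int R\,dp_\gamma$. Finite-horizon problems are included by placing time in the state and adding a terminal state with no reward.

**Assumption 1.** The functions $a\mapsto R(s,a)$ and $a\mapsto\int f\,dP(\cdot|s,a)$ are smooth. Their derivatives of each order are bounded uniformly in $s$, $a$ and measurable $f:\mathcal S\to[-1,1]$.

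This assumption is in force throughout. We partition $\mathcal S$ into cells $\mathcal S^{(1)},\dots,\mathcal S^{(m)}$, fix bounded features $\phi:\mathcal S\to\mathbb R^n$, and consider
$$\pi(a|s;w)=\mathcal N\big(a\,\big|\,K^{(j)}\phi(s),\Sigma^{(j)}\big),\qquad s\in\mathcal S^{(j)}.$$
One cell gives the usual linear-Gaussian policy. The cells may also be time points, observations or single states.

The covariances lie in a space $\mathcal V$, which consists of the symmetric matrices, the diagonal matrices or the multiples of the identity. Let $\Pi$ be the orthogonal projection of the symmetric matrices onto $\mathcal V$. It preserves traces and the semidefinite order, and $\Pi(\Sigma M\Sigma)=\Sigma\,\Pi(M)\,\Sigma$ for $\Sigma\in\mathcal V$.

We suppress the cell index and write $w=(K,\Sigma)$, with precision $\Theta=\Sigma^{-1}$. Products and inequalities are understood cell by cell. Scalar expressions, including the Frobenius inner product $\langle\cdot,\cdot\rangle$, are summed over cells. The parameter space is $\mathcal W=\{w:\Sigma\succ0\}$.

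### 2.2 Policy Search Methods

Let $\psi=\nabla_w\log\pi$. Furmston and Lever (2015, Theorem 4) decompose the Hessian of $U$ as $\mathcal H=\mathcal A+\mathcal H_{12}+\mathcal H_{12}^\top$, where
$$\mathcal A=\int A\,\big(\psi\psi^\top+\nabla_w^2\log\pi\big)\,dp_\gamma,\qquad \mathcal H_{12}=\int\psi\,\nabla_w^\top Q\,dp_\gamma .$$
Their first Gauss-Newton method replaces $\mathcal H$ by $\mathcal A$ in Newton's method. Their second uses $\mathcal H_2=\int Q\,\nabla_w^2\log\pi\,dp_\gamma$.

> **Second Gauss-Newton update**
> $$w^+=w-\alpha\,\mathcal H_2(w)^{-1}\nabla_wU(w).$$

EM maximizes $\mathcal Q(w',w)=\int Q(s,a;w)\log\pi(a|s;w')\,dp_\gamma(s,a;w)$ over $w'$. The gradient and Hessian of $\mathcal Q(\cdot,w)$ at $w$ are $\nabla U$ and $\mathcal H_2$. The update above is therefore a Newton step on $\mathcal Q$, scaled by $\alpha$.

That step depends on the coordinates used for the covariance, so we treat three variants.

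- The *full* variant uses the coordinates $(K,\Theta)$.
- The *block* variant uses the same coordinates but omits the blocks of $\mathcal H_2$ that couple $K$ and $\Theta$.
- The *Cholesky* variant, for diagonal covariances, uses $(K,\Theta^{1/2})$ and also omits the coupling. This is the form used in Furmston and Lever's robot arm experiment.

## 3 The Hessian for Gaussian Policies

We first express the updates through a few moments of $Q$, and then identify the optima of interest.

### 3.1 The Gauss-Newton Matrices and Updates

Let $\mathbb E_\gamma$ denote integration against $p_\gamma$ over a cell. Define
$$Z=\mathbb E_\gamma[Q],\qquad S=\mathbb E_\gamma[Q\phi\phi^\top],\qquad G=\mathbb E_\gamma[\nabla_aQ\,\phi^\top],$$
$$C=-Z^{-1}\,\Pi\,\mathbb E_\gamma[\nabla_a^2Q],\qquad W=Z^{-1}GS^{-1}G^\top .$$
We use $C$ and $W$ only where $S\succ0$, which implies $Z>0$. A superscript $K$ marks the block of a matrix belonging to the mean parameters, viewed as an operator on perturbations $X$ of $K$.

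**Lemma 1.** *The functions $U$, $Z$ and $S$ are smooth on the closure of $\mathcal W$. Moreover,*
$$\nabla_KU=G,\qquad\nabla_\Sigma U=\tfrac12\Pi\,\mathbb E_\gamma[\nabla_a^2Q],$$
$$\mathcal H_2^KX=-\Theta XS,\qquad\mathcal A^KX=\mathbb E_\gamma[\nabla_a^2Q\,X\phi\phi^\top].$$

**Lemma 2.** *The updates are given by the following table. In the second row, $Y\in\mathcal V$ solves $Y=C+\Pi(2W+W\Sigma Y+Y\Sigma W)$.*

| Method | $K^+-K$ | Covariance |
|---|---|---|
| EM | $\Sigma GS^{-1}$ | $\Sigma^+=\Sigma-\Sigma(C+\Pi W)\Sigma$ |
| Full | $\alpha(\Sigma+\Sigma Y\Sigma)GS^{-1}$ | $\Theta^+=\Theta+\alpha Y$ |
| Block | $\alpha\Sigma GS^{-1}$ | $\Theta^+=\Theta+\alpha C$ |
| Cholesky | $\alpha\Sigma GS^{-1}$ | $\Theta^+=\Theta\big(I+\alpha\Sigma C(2I-\Sigma C)^{-1}\big)^2$ |

*Proof.* Both lemmas are proved in Appendix A.1. ∎

### 3.2 Analysis Near an Optimum

Suppose the features include a bias, so that $u^\top\phi=1$ on some cell. Take $X_i=e_iu^\top$ on that cell and zero elsewhere. At any stationary point in $\mathcal W$, Lemma 1 gives
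$$\sum_{i=1}^d\langle X_i,\mathcal A^KX_i\rangle=2\operatorname{tr}\nabla_{\Sigma^{(j)}}U=0 .$$
Hence $\mathcal A$ is never negative-definite at such a point. If $\mathcal H_{12}$ vanishes there, as Furmston and Lever (2015, Theorem 7) prove for value consistent parametrizations of ergodic MDPs, then $\mathcal H$ is not negative-definite either. In that case no interior point satisfies the hypotheses of the linear convergence theorem. This leads us to the boundary.

**Definition 1.** A point $w^*=(K^*,0)$ is a *regular optimum* if, at $w^*$, we have $G=0$, $\mathcal H^K\prec0$, $C\succ0$ and $S\succ0$.

These conditions say that $K^*$ is a non-degenerate local maximum among deterministic controllers, that noise lowers $U$ to first order, and that no feature is redundant. A star will denote evaluation at $w^*$.

Define
$$\mathcal BX=-C^*XS^*,\qquad\lambda=\lambda_{\min}\big(\mathcal B^{-1}\mathcal H^K(w^*)\big)>0. \tag{1}$$
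The operator $\mathcal B$ is obtained from $\mathcal A^K(w^*)$ by averaging its two factors separately, with weight $Q$. It is thus a Kronecker-factored approximation of the first Gauss-Newton matrix, of the kind used by Martens and Grosse (2015). It equals $\mathcal A^K(w^*)$ when $\phi\equiv1$ and the covariances are full.

Near a regular optimum, every update in Lemma 2 has the form
$$K^+=K+\alpha(\Sigma+\Sigma\Xi\Sigma)GS^{-1},\qquad\Theta^+=\Theta+\beta\,\Gamma,\qquad\Gamma(w^*)=C^*. \tag{2}$$
Here $\Xi$ and $\Gamma$ are $\mathcal V$-valued functions that are smooth up to the boundary, as we verify in Appendix A.1. The Gauss-Newton variants have $\beta=\alpha$, and EM has $\alpha=\beta=1$. We allow $\beta\ne\alpha$ so as to cover a separate step size for the covariance.

## 4 Performance Guarantees and Analysis

### 4.1 Convergence Analysis

Let $T=\sum_{t\ge1}t\gamma^{t-1}\mathbb E[R(s_t,a_t)]/U$, evaluated at $w^*$. This is the mean time at which reward is received.

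**Theorem 1 (Power law).** *Let $w^*$ be a regular optimum, let $\alpha,\beta>0$, and put $\mu=\alpha\lambda/\beta$. There is an open set $\Omega\subset\mathcal W$, containing all points of $\mathcal W$ close enough to $w^*$, from which the iterates of (2) converge to $w^*$ with increasing objective. They have the following properties.*

1. *$\Theta_k/(\beta k)\to C^*$, and hence $\mathcal H_2^K(w_k)/(\beta k)\to\mathcal B$.*
2. *If $\mu\ge1$, then $K_k-K^*=O(k^{-1}\log k)$. If $\mu<1$, then $k^\mu(K_k-K^*)$ converges to a vector $\xi$ with $\mathcal H^K(w^*)\xi=\lambda\mathcal B\xi$, and $\xi\neq0$ for Lebesgue-almost every $w_0\in\Omega$.*
3. *Put $c=-\frac12\langle\xi,\mathcal H^K(w^*)\xi\rangle$ if $\mu<1$, and $c=0$ otherwise. Then*
$$U^*-U(w_k)=\frac{dT\,U^*}{2\beta k}+\frac{c}{k^{2\mu}}+o\big(k^{-\min(1,2\mu)}\big).$$

*Proof.* The proof is given in Appendix A.2. ∎

For EM and all three Gauss-Newton variants, $\mu=\lambda$ and the mean update is asymptotically
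$$K_{k+1}=K_k-\tfrac1k\,\mathcal B^{-1}\nabla_KU .$$
The step size cancels because a larger step removes the noise proportionally faster. Every $\alpha>0$ is therefore locally convergent, on a set $\Omega$ depending on $\alpha$. This is consistent with the success of $\alpha=30$ in Furmston and Lever's manipulator experiment. However, no choice of $\alpha$ changes the exponent.

The transition has a simple meaning. The noise has standard deviation of order $k^{-1/2}$, while for $\lambda<1$ the error in the mean has order $k^{-\lambda}$. When $\lambda<1/2$, the distance to the optimal controller, measured in standard deviations, diverges.

Even when each cell has its own mean and full covariance, the discarded term $\mathcal H_{12}+\mathcal H_{12}^\top$ can cause this.

**Corollary 1.** *Suppose that $\phi\equiv1$ and the covariances are full, so that $\lambda$ is the smallest eigenvalue of $(\mathcal A^K)^{-1}\mathcal H^K$ at $w^*$.*

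1. *If $\nabla_KV(s;w^*)=0$ for every $s$, then $\lambda=1$.*
2. *If the cells are the time points of a finite-horizon problem, then $\lambda\le1$. Equality holds if and only if $(\mathcal H_{12}+\mathcal H_{12}^\top)^K$ vanishes at $w^*$.*

*Proof.* The proof is given in Appendix A.3. ∎

The hypothesis of the first part is the property that Furmston and Lever deduce from value consistency.

**Example 1.** Fix $\eta>0$ and consider two steps with scalar actions. After action $a_1$ the episode continues with probability $e^{-\eta a_1^2/2}$, to a state $s\sim\mathcal N(a_1,1)$. Action $a_2$ then earns $e^{-(a_2-s)^2/2-\eta a_2^2/2}$, and the episode ends. Each step has its own mean and variance, and $\phi\equiv1$. The expected return of $\mathbf a=(a_1,a_2)$ is
$$\frac\gamma{\sqrt2}\exp\big(-\tfrac12\mathbf a^\top M\mathbf a\big),\qquad M=\eta I+\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}. \tag{3}$$
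The origin is a regular optimum, with $\mathcal H^K=-U^*M$ and $\mathcal A^K=-U^*(\eta+\frac12)I$. Thus $\lambda=2\eta/(1+2\eta)$, which takes every value in $(0,1)$.

For $\eta=0.05$, the function $\log U(\cdot,0)$ is a concave quadratic with condition number $21$. Yet the gap decays as $k^{-2/11}$, so each further digit of accuracy eventually multiplies the iteration count by about $3\times10^5$.

**Example 2.** Consider open-loop control of the integrator $s_{t+1}\sim\mathcal N(s_t+a_t,\varsigma^2)$, with $s_1=0$. The agent survives step $t$ with probability $e^{-s_{t+1}^2/2}$, and is rewarded for surviving $H\ge2$ steps. Then $\mathcal H^K=-U^*M(I+\varsigma^2M)^{-1}$, where now $\mathbf a^\top M\mathbf a=\sum_{t\le H}(a_1+\dots+a_t)^2$, and $\mathcal A^K$ is the diagonal of $\mathcal H^K$.

The Rayleigh quotient of $e_1-e_2$ tends to $1/(2H-1)$ as $\varsigma\to0$. For small process noise, therefore, the gap generically decays no faster than $k^{-2/H}$.

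### 4.2 Worst-Case Complexity

We next consider arbitrary starting means. We refer to EM and to the Cholesky variant with $\alpha=1$ as the *monotone methods*. Lemma 3 in the Appendix justifies the name.

**Assumption 2.** We have $S\succ0$ on $\mathcal W$. For each $w\in\mathcal W$ and each $s$, the function $Q(s,\cdot;w)$ either vanishes identically or is positive with $-\nabla_a^2\log Q\preceq LI$. Finally, $\Theta_0\preceq LI$.

Under Assumption 1, a suitable $L$ exists whenever $R$ is bounded away from zero. Put
$$g(w)^2=\langle G,GS^{-1}\rangle/U,\qquad\Delta=\log\sup U-\log U(w_0).$$
Thus $g$ is the norm of $\nabla_K\log U$ once the features are whitened so that $S=UI$. Let $k_\epsilon$ be the first $k$ with $g(w_k)\le\epsilon$.

**Theorem 2 (Exponential complexity).** *Suppose that Assumption 2 holds.*

1. *If the covariance is frozen and the mean is updated with unit step, then $k_\epsilon\le2L\Delta/\epsilon^2$.*
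2. *Both monotone methods satisfy $k_\epsilon\le\exp(4L\Delta/\epsilon^2)$.*
3. *For every $\epsilon\le1/5$ there is an instance of Example 1, with $L=2$ and $\Delta\le1$, on which both monotone methods satisfy $k_\epsilon\ge\exp\big(1/(33\epsilon^2)\big)$.*

*Proof.* The proof is given in Appendix A.4. ∎

With exact expectations, then, the gradient cannot stay bounded away from zero, although it can do so for an exponentially long time. Sampling can make the stall permanent.

**Theorem 3 (Finite batches).** *In Example 1, let the two steps have separate means and a shared variance. Start with both means equal to $x_0>0$ and with unit variance. Suppose each M-step fits the policy to $N\ge2$ independent action pairs drawn from the reward-weighted distribution. Then the average $x_k$ of the two means satisfies*
$$\mathbb E\,x_k\ge x_0\,(eN)^{-3\eta}\qquad\text{for every }k.$$

*Proof.* The proof is given in Appendix A.5. ∎

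Halving the expected error therefore requires $N\ge2^{1/(3\eta)}/e$, however many iterations are performed.

### 4.3 Delayed Covariance Updates

The preceding results suggest lowering the noise only when the mean has little left to gain. A unit step in the mean alone increases $\mathcal Q/U$ by
$$\delta(w)=\langle G,\Sigma GS^{-1}\rangle/(2U).$$
This quantity is dimensionless, and it is formed from $U$, the gradient and the mean update.

> **Delayed update**
>
> Keep a counter $\ell$, initially $1$. If $\delta(w)>\ell^{-2}$, update only the mean, with unit step. Otherwise, take one complete step of a monotone method and increase $\ell$ by one.

**Theorem 4.** *The delayed method never decreases $U$, and it has the following properties.*

1. *Under Assumption 2, $k_\epsilon\le4L\Delta\,\epsilon^{-2}(1+2L\epsilon^{-2})$.*
2. *From every start in $\mathcal W$ close enough to a regular optimum, $U^*-U(w_k)$ has exact order $1/k$, whatever the value of $\lambda$.*

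*Proof.* The proof is given in Appendix A.6. ∎

The rule uses no knowledge of $\lambda$, $L$ or $\epsilon$.

## 5 Relation to Existing Analyses

### 5.1 Gauss-Newton Methods and Expectation Maximization

The rates of Furmston and Lever (2015, Theorems 9, 10 and 12) concern interior stationary points. Kordabad et al. (2022) prove superlinear convergence for a deterministic-policy analogue of the first method, assuming that the class contains an optimal policy.

Štrupl et al. (2022) prove global convergence of reward-weighted regression, and Brun and Sun (2026) give explicit rates for the closely related success conditioning. In both works the reweighted policy is represented exactly, with no projection onto a parametric class. Wang et al. (2026) analyse path integral control as EM, and their Gaussian results take the covariance to be fixed.

To our knowledge, Theorems 1 and 2 are the first sharp rates for these policy search methods in sequential problems with a learned covariance.

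### 5.2 Covariance Adaptation

The closest earlier results concern one-step problems. For quadratic objectives, Akimoto (2012) shows that a natural gradient method learns a covariance proportional to the inverse Hessian. Beyer (2014) shows that the natural gradient flow of the expected objective converges sublinearly.

Carrillo et al. (2022) study a moment-matching iteration that includes one-step EM with full covariance. They prove algebraic convergence for quadratic objectives and for convex objectives in one dimension. Their quadratic rates already depend on the ratio of the two step sizes. In these full-covariance, one-step settings $\lambda=1$, so the exponent does not depend on the problem. Theorem 1 shows that this independence fails in MDPs, even with full covariances, and Corollary 1 identifies the cause.

Abdolmaleki et al. (2018) counter premature convergence by measuring the covariance about the old mean and by constraining its change separately. With the weights used here, the first device alone gives $\Sigma^+=\Sigma-\Sigma C\Sigma$. This has the form (2) with $\alpha=\beta=1$, so it leaves the exponent unchanged. Slowing the covariance does help, but a fixed ratio $\beta/\alpha$ generically gives the rate $1/k$ only if it is at most $2\lambda$.

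The threshold $1/2$ is familiar from stochastic approximation with harmonic steps (Chung, 1954), and we use the scalar recursions of that theory. The delayed update borrows from barrier methods the idea of solving each subproblem to a shrinking tolerance (Nocedal and Wright, 2006).

## 6 Conclusions

When the second Gauss-Newton method learns its exploration noise, the precision accumulates the curvature of $Q$ in the action. The method thereby reconstructs a factored form of the first Gauss-Newton matrix, but applies it with step size $1/k$. Any overestimate of curvature by that matrix then appears in the exponent of convergence. In the worst case this costs exponentially many iterations, and delaying the covariance update removes that cost.

The analysis assumes smooth rewards and transitions, constant step sizes and, except in Theorem 3, exact expectations. It does not cover line search, rank-based reward shaping, or optima at which only part of the covariance vanishes.

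## Appendix A. Proofs

### A.1 Proofs of Lemmas 1 and 2

Let $a\sim\mathcal N(\bar a,\Sigma)$ and $e=a-\bar a$. For bounded $h$ with bounded derivatives, integration by parts gives
$$\nabla_{\bar a}\mathbb Eh=\mathbb E\nabla h,\qquad\nabla_\Sigma\mathbb Eh=\tfrac12\mathbb E\nabla^2h, \tag{4}$$
$$\mathbb E[he]=\Sigma\,\mathbb E\nabla h,\qquad\mathbb E[hee^\top]=\Sigma\,\mathbb Eh+\Sigma\,\mathbb E[\nabla^2h]\,\Sigma. \tag{5}$$

*Proof of Lemma 1.* Let $R_w$ and $P_w$ be the reward and the state transition operator averaged over the policy. Iterating (4) and using Assumption 1, all their derivatives in $w$ are bounded on the convex set $\mathcal W$, in supremum norm and operator norm respectively. Both therefore extend smoothly to the closure.

Since $\|\gamma P_w\|<1$, the same holds for $V=(I-\gamma P_w)^{-1}R_w$ and for the state occupancy $\rho_w=D(I-\gamma P_w)^{-1}$. It then holds for $U=DV$, and for $Z$ and $S$, which are integrals of $V$ and $V\phi\phi^\top$ against $\rho_w$.

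Differentiating the Bellman equation along a fixed direction gives
$$\partial U=\rho_w\big(\partial R_w+\gamma(\partial P_w)V\big),$$
$$\partial^2U=\rho_w\big(\partial^2R_w+\gamma(\partial^2P_w)V\big)+2\gamma\,\rho_w(\partial P_w)\,\partial V. \tag{6}$$
The first term in (6) is $\iint Q\,\partial^2\pi\,da\,d\rho_w$. This is the quadratic form of $\mathcal A$, because $\int\partial^2\pi\,da=0$. Applying (4) with $h=Q(s,\cdot;w)$ gives the formulas for the gradient and for $\mathcal A^K$. The formula for $\mathcal H_2^K$ follows by differentiating $\log\pi$ twice. ∎

*Proof of Lemma 2.* Let $w'$ have mean parameter $K+X$ and precision $\Theta+Y$, with $Y\in\mathcal V$. By (5), up to a constant,
$$\begin{aligned}2\mathcal Q(w',w)={}&Z\log\det(\Theta+Y)\\&-\big\langle\Theta+Y,\;Z(\Sigma-\Sigma C\Sigma)-\Sigma GX^\top-XG^\top\Sigma+XSX^\top\big\rangle.\end{aligned} \tag{7}$$
For every $Y$, the maximizer in $X$ is $\Sigma GS^{-1}$. The second argument of the inner product then equals $Z(\Sigma-\Sigma(C+W)\Sigma)$. The best covariance is its projection onto $\mathcal V$ divided by $Z$, which gives the EM update.

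The non-constant part of the second-order Taylor polynomial of (7) is
$$Z\langle Y,\Sigma C\Sigma\rangle-\tfrac Z2\langle Y,\Sigma Y\Sigma\rangle+2\langle(I+Y\Sigma)G,X\rangle-\langle X,\Theta XS\rangle .$$
Its stationary point satisfies
$$X=(\Sigma+\Sigma Y\Sigma)GS^{-1},\qquad Z\,\Sigma(Y-C)\Sigma=\Pi(\Sigma GX^\top+XG^\top\Sigma).$$
Eliminating $X$ gives the full variant. Omitting the mixed term gives the block variant.

For the Cholesky variant, take one coordinate with variance $v$, and put $l=v^{-1/2}$ and $\tau=1-vC_{ii}>0$. At $X=0$ its contribution to $\mathcal Q$ is $Z(\log l'-\frac12l'^2v\tau)$. The Newton step from $l'=l$ is $l(1-\tau)/(1+\tau)$, which gives the last row. ∎

It remains to check the form (2). We take $\Xi=0$ except in the full variant.

- For EM, $\Gamma=(I-\tilde C\Sigma)^{-1}\tilde C$, where $\tilde C=C+\Pi W$.
- For the full variant, $\Xi=\Gamma=Y$. The linear equation for $Y$ reduces to $Y=C^*$ at $w^*$, so it has a unique smooth solution nearby.
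- For the block variant, $\Gamma=C$.
- For the Cholesky variant, $\Gamma=2C(2I-\Sigma C)^{-1}+\alpha\Sigma C^2(2I-\Sigma C)^{-2}$.

Since $W$ and $\Sigma$ vanish at $w^*$, we have $\Gamma(w^*)=C^*$ in each case.

### A.2 Proof of Theorem 1

We begin with a standard scalar estimate. Suppose that $b_{k+1}=(1-p/k)b_k+e_k$ for $k\ge k_0>p>0$. Put $\omega_k=\prod_{k_0\le i<k}(1-p/i)$, so that $k^p\omega_k$ has a positive limit. Then
$$b_k=\omega_k\Big(b_{k_0}+\sum_{k_0\le i<k}e_i/\omega_{i+1}\Big).$$
If $e_k=O(k^{-1-\nu})$, it follows that
$$\begin{cases}k^pb_k\text{ converges},&p<\nu,\\ b_k=O(k^{-\nu}\log k),&p=\nu,\\ b_k=O(k^{-\nu}),&p>\nu.\end{cases} \tag{8}$$
In the last case, $e_k=o(k^{-1-\nu})$ gives $b_k=o(k^{-\nu})$.

**Step 1: convergence.** Write $x=K-K^*$ and $|w-w^*|=\max(|x|,|\Sigma|)$. By Lemma 1,
$$U^*-U(w)=-\tfrac12\langle x,\mathcal H^K(w^*)x\rangle+\tfrac12\langle Z^*C^*,\Sigma\rangle+O\big(|x|^3+|x||\Sigma|+|\Sigma|^2\big). \tag{9}$$
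Also $G=\mathcal H^K(w^*)x+O(|x|^2+|\Sigma|)$. For small $r_0$ and $|w-w^*|\le2r_0$, we therefore have
$$U^*-U(w)\asymp|x|^2+|\Sigma|,\qquad|x|=O(|G|+|\Sigma|). \tag{10}$$
On this set we may also assume that $S$, $\Gamma$ and $ZC$ are uniformly positive-definite, and that $\frac12\Sigma\preceq\Sigma+\Sigma\Xi\Sigma\preceq2\Sigma$.

Let $w\in\mathcal W$ with $|w-w^*|<r_0$. The mean step is $\mathcal PG$, where $\mathcal P$ is a positive self-adjoint operator of norm $O(r_0)$. Its length is $O(r_0^2)$, and $|\mathcal PG|^2\le\|\mathcal P\|\langle G,\mathcal PG\rangle$. For small $r_0$, Taylor's theorem gives
$$U(K^+,\Sigma)\ge U(w)+\tfrac12\langle G,\mathcal PG\rangle. \tag{11}$$
Next, $0\prec\Sigma^+\prec\Sigma$, and $\nabla_\Sigma U=-\frac12ZC\prec0$ on the segment from $(K^+,\Sigma)$ to $(K^+,\Sigma^+)$. The covariance update therefore increases $U$ further.

By (10), there is $\varepsilon_0>0$ such that $U\le U^*-\varepsilon_0$ whenever $r_0\le|w-w^*|\le2r_0$. Hence
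$$\Omega=\{w\in\mathcal W:\ |w-w^*|<r_0,\ U(w)>U^*-\varepsilon_0\}$$
is invariant under the complete update, and also under the mean update alone.

Along an orbit in $\Omega$, the bounds on $\Gamma$ show that every eigenvalue of $\Sigma_k$ has order $1/k$. Summing (11) gives $\sum_k|G_k|^2/k<\infty$, so $G_k\to0$ along a subsequence. By (10), $U(w_k)\to U^*$ along that subsequence, and by monotonicity along the whole sequence. Using (10) again, $w_k\to w^*$. Finally, $\Theta_k=\Theta_0+\beta\sum_{i<k}\Gamma(w_i)$, which proves part 1.

**Step 2: rates.** For $k\ge1$ put $y_k=\Theta_k/(\beta k)-C^*$ and $z_k=(x_k,y_k)$. With $u=1/k$ we have $\Sigma=u\beta^{-1}(C^*+y)^{-1}$, and (2) becomes
$$z_{k+1}=z_k+\tfrac1kF(z_k,1/k),\qquad F(z,u)=\begin{pmatrix}\frac\alpha\beta(C^*+y)^{-1}(I+\Xi\Sigma)GS^{-1}\\[2pt](\Gamma-C^*-y)/(1+u)\end{pmatrix}. \tag{12}$$
The function $F$ is smooth for small $z$ and small $u\ge0$. It satisfies
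$$F=-Jz+O(|z|^2+u),\qquad D_zF=-J+O(|z|+u),$$
where
$$J=\begin{pmatrix}\frac\alpha\beta\mathcal B^{-1}\mathcal H^K(w^*)&0\\-D_K\Gamma(w^*)&I\end{pmatrix}.$$
Both $\mathcal B$ and $\mathcal H^K(w^*)$ are negative-definite. The upper left block of $J$ is therefore diagonalizable, with real eigenvalues $\mu_i$ whose minimum is $\mu$.

Choose $r$ with $\frac12\min(\mu,1)<r<\min(\mu,1)$. Rescaling a Jordan basis gives an inner product in which $\langle z,Jz\rangle\ge r'|z|^2$ for some $r'>r$. Since $z_k\to0$, for large $k$ we have
$$|z_{k+1}|\le(1-r/k)|z_k|+O(k^{-2}).$$
Comparison with (8) gives $z_k=O(k^{-r})$. With $\nu=\min(2r,1)$, it follows that
$$z_{k+1}=(I-J/k)z_k+O(k^{-1-\nu}). \tag{13}$$

Apply (8) to the coordinates of $x_k$ in an eigenbasis of the upper left block. If $\mu\ge1$, then $\nu=1$ and $x_k=O(k^{-1}\log k)$. If $\mu<1$, then $\nu>\mu$. The coordinates with $\mu_i=\mu$ then converge after multiplication by $k^\mu$, and the others are $o(k^{-\mu})$. This proves part 2, except for the claim that $\xi\ne0$.

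Expanding $Q$ as a sum of rewards gives $\sum_jZ^{*(j)}=TU^*$. By part 1, $\langle Z^*C^*,\Sigma_k\rangle\sim dTU^*/(\beta k)$. Substitution in (9) proves part 3.

**Step 3: the slowest mode is almost always present.** Let $\mu<1$. If $\xi=0$, then the second row of (13) reads $y_{k+1}=(1-1/k)y_k+o(k^{-1-\mu})$, and so $z_k=o(k^{-\mu})$. We show by an invariant cone argument that such orbits start in a null set.

Since $\mu\neq1$, it is a semisimple eigenvalue of $J$. Let $E$ be its eigenspace and $E'$ the complementary invariant subspace. The eigenvalues on $E'$ exceed $\mu$. There are therefore $\kappa>0$ and a norm on $E'$ such that, for large $k$,
$$\|(I-J/k)|_{E'}\|\le1-(\mu+2\kappa)/k .$$
Fix a norm on $E$, and give $E\oplus E'$ the maximum of the two norms. Choose a ball $B$ about zero, and a large $k_0$, such that $\|D_zF+J\|\le\kappa$ for $z\in B$ and $u\le1/k_0$.

For $k_1\ge k_0$, let $\mathcal E_{k_1}$ be the set of points whose orbit under (12), started at time $k_1$, stays in $B$ and is $o(k^{-\mu})$. This is a Borel set. Suppose that two of its points differ by a non-zero element of $E$. The difference $h_k$ of their orbits satisfies
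$$h_{k+1}=(I-J/k)h_k+e_k/k,\qquad|e_k|\le\varepsilon_k|h_k|,$$
where $\varepsilon_k\le\kappa$ and $\varepsilon_k=O(k^{-\mu})$. Whenever $|h_k^{E'}|\le|h_k^E|$, we obtain
$$|h_{k+1}^E|\ge\Big(1-\frac{\mu+\varepsilon_k}k\Big)|h_k^E|\ge\Big(1-\frac{\mu+\kappa}k\Big)|h_k^E|\ge|h_{k+1}^{E'}|.$$
By induction these inequalities hold for all $k\ge k_1$. Since $\sum_k\varepsilon_k/k<\infty$, they give $\liminf k^\mu|h_k|>0$, which is a contradiction. Thus $\mathcal E_{k_1}$ meets each translate of $E$ at most once, and it is null by Fubini's theorem.

It remains to pull these sets back to time zero. Let $\Psi$ be the update map in the coordinates $(K,\Theta)$. Because $d\Sigma=-\Sigma\,d\Theta\,\Sigma$, its derivative is
$$\begin{pmatrix}I&0\\\beta D_K\Gamma&I\end{pmatrix}+O(|\Sigma|).$$
For small $r_0$, the map $\Psi$ is thus a local diffeomorphism of $\Omega$ into itself, so preimages of null sets are null. If $\xi=0$, then $z_{k_1}\in\mathcal E_{k_1}$ for some $k_1$, and $z_{k_1}$ is an invertible affine function of $\Psi^{k_1}(w_0)$. The starting points with $\xi=0$ therefore lie in a countable union of null sets. ∎

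### A.3 Proof of Corollary 1

The quadratic form of $\mathcal H^K-\mathcal A^K$ is the last term of (6). It vanishes when $\nabla_KV=0$, which proves part 1.

In part 2, a change to the mean at time $t$ does not affect the value at time $t+1$. The diagonal blocks of $\mathcal H^K-\mathcal A^K$ therefore vanish. Since $\mathcal A^K$ is block-diagonal, the eigenvalues of $(\mathcal A^K)^{-1}\mathcal H^K$ have average one. This operator is diagonalizable with real spectrum. Its smallest eigenvalue is thus at most one, with equality exactly when the operator is the identity. ∎

### A.4 Proof of Theorem 2

We first bound the effect of a single step.

**Lemma 3.** *A unit step in the mean alone increases $\log U$ by at least $\delta(w)$. A step of either monotone method increases it by at least $\delta(w)/2$. Under Assumption 2, both methods satisfy $\Theta^+\preceq\Theta+LI$.*

*Proof.* Let $q$ be the distribution on finite trajectories with weight $\gamma^{t-1}p(s_{1:t},a_{1:t};w)R(s_t,a_t)/U(w)$. Jensen's inequality gives the usual EM bound,
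$$\log\frac{U(w')}{U(w)}=\log\mathbb E_q\prod_{i\le t}\frac{\pi(a_i|s_i;w')}{\pi(a_i|s_i;w)}\ge\frac{\mathcal Q(w',w)-\mathcal Q(w,w)}{U(w)} .$$
By (7), the mean step increases $\mathcal Q$ by $U\delta$, and EM increases it by at least as much.

For the Cholesky variant, use $v$ and $\tau$ from Appendix A.1 and put $b=vW_{ii}$. Then $U\delta$ is the sum of $Zb/2$ over coordinates and cells. The EM variance is $v(\tau-b)$, so $0\le b\le\tau$. The Cholesky variance is $v(1+\tau)^2/4$. By (7), this coordinate increases $\mathcal Q$ by $Z$ times
$$\log\frac2{1+\tau}-\frac{2(\tau-b)}{(1+\tau)^2}+\frac\tau2 .$$
At $b=0$ this is non-negative, because $\log\frac{1+\tau}2\le\frac{\tau-1}2$ and $\frac{2\tau}{(1+\tau)^2}\le\frac12$. At $b=\tau$ it is at least $\tau/4$, because $\log\frac{1+\tau}2\le\log2+\frac{\tau-3}4\le\frac\tau4$. Being affine in $b$, it is at least $b/4$ throughout. This proves the bound $\delta/2$.

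For the last claim, fix $s$ with $Q(s,\cdot)>0$ and consider the density $f=\pi Q/V$. Integration by parts and Assumption 2 give
$$\int\frac{\nabla f\,\nabla f^\top}{f}=-\int f\,\nabla^2\log f\preceq\Theta+LI .$$
We also have $\int\nabla f=0$ and $\int a\,\nabla f^\top=-I$. The Cauchy–Schwarz inequality then yields the Cramér–Rao bound $\operatorname{Cov}_f(a)\succeq(\Theta+LI)^{-1}$.

The EM covariance is the projection under $\Pi$ of an average of second moments of such densities, taken about $K^+\phi(s)$. It therefore dominates $(\Theta+LI)^{-1}$. The Cholesky variance is at least the EM variance, since $(1+\tau)^2/4\ge\tau$. ∎

*Upper bounds.* If $\Theta\preceq\theta I$, then $\delta\ge g^2/(2\theta)$. With a frozen covariance, each step before $k_\epsilon$ thus increases $\log U$ by at least $\epsilon^2/(2L)$, which proves part 1.

For a monotone method, Lemma 3 gives $\Theta_i\preceq L(i+1)I$. If $g(w_i)>\epsilon$ for all $i<k$, then
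$$\Delta\ge\sum_{i<k}\frac{\epsilon^2}{4L(i+1)}\ge\frac{\epsilon^2}{4L}\log(k+1).$$
This proves part 2.

*Lower bound.* In Example 1 take $\eta=e\epsilon^2<1/6$. Start with unit variances and with both means equal to $x_0=(2\eta)^{-1/2}$.

In both cells $Z=S=U$. At the second step, $-\partial_a^2\log Q=1+\eta$. At the first step, (3) shows that $Q$ is $e^{-M_{11}a^2/2}$ times a log-convex function of $a$. Assumption 2 therefore holds with $L=2$.

By symmetry the two cells keep a common mean $x$ and a common variance $v$. The eigenvalues of $M$ are $\eta$, with eigenvector $(1,1)$, and $1+\eta$. Gaussian integration gives
$$U=\frac\gamma{\sqrt2}\det(I+vM)^{-1/2}\exp\big(-\tfrac12K^\top M(I+vM)^{-1}K\big).$$
Since $\sup U=\gamma/\sqrt2$, we find $\Delta=\frac12\log\big((1+\eta)(2+\eta)\big)+\frac1{2(1+\eta)}\le1$. Lemma 2 gives
$$x_{k+1}=\frac{x_k}{1+\eta v_k},\qquad g(w_k)=\sqrt\eta\,\frac{x_{k+1}}{x_0}.$$

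By (3) and (4), $C=-U^{-1}\partial^2U/\partial(K^{(j)})^2$. As long as $v_k\le1$, this gives
$$C=\frac12\Big(\frac{1+\eta}{1+(1+\eta)v_k}+\frac\eta{1+\eta v_k}\Big)-\eta^2x_{k+1}^2\ge\frac14-\frac\eta2\ge\frac16 .$$
The new variance is at most $v(1-vC)$ for EM, and equals $v(1-vC/2)^2$ for the Cholesky variant. In both cases $1/v^+\ge1/v+C$. By induction $v_k\le6/(k+6)$, and so
$$\frac{x_{k+1}}{x_0}\ge\exp\Big(-\eta\sum_{i\le k}v_i\Big)\ge\Big(\frac{k+6}5\Big)^{-6\eta}.$$
The condition $g(w_k)\le\epsilon$ means that $x_{k+1}/x_0\le e^{-1/2}$. It forces $k\ge5\exp\big(1/(12e\epsilon^2)\big)-6$. For $\epsilon\le1/5$, this is at least $\exp\big(1/(33\epsilon^2)\big)$. ∎

### A.5 Proof of Theorem 3

Let $v$ be the shared variance. By (3), the reward-weighted distribution of $\mathbf a$ is Gaussian. In the eigenbasis of $M$ its coordinates are independent, with variances $v/(1+\eta v)$ and $v/(1+(1+\eta)v)$. Its mean along $(1,1)$ is that of the policy divided by $1+\eta v$.

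The M-step returns the sample mean and the pooled sample variance. Therefore
$$x_{k+1}=\frac{x_k}{1+\eta v_k}+\Big(\frac{v_k}{2N(1+\eta v_k)}\Big)^{1/2}\zeta_k,$$
$$v_{k+1}=\frac{v_k}{2N}\Big(\frac{\chi_k}{1+\eta v_k}+\frac{\chi'_k}{1+(1+\eta)v_k}\Big).$$
Here the $\zeta_k$ are standard normal, the $\chi_k$ and $\chi_k'$ are chi-squared with $N-1$ degrees of freedom, and all are independent. The variance process is thus independent of $(\zeta_k)$. Conditioning on it and applying Jensen's inequality,
$$\mathbb Ex_k=x_0\,\mathbb E\prod_{i<k}(1+\eta v_i)^{-1}\ge x_0\exp\Big(-\eta\sum_{i\ge0}\bar v_i\Big),\qquad\bar v_i=\mathbb Ev_i .$$

The function $h(v)=\frac12\big(v+\frac v{1+v}\big)$ is concave, so $\bar v_{k+1}\le(1-1/N)h(\bar v_k)$. Also $1/h(v)=1/v+1/(2+v)$. It follows that $\bar v_k\le3/(k+3)$ and $\bar v_{k+1}\le(1-1/N)\bar v_k$. Splitting the sum at $N$ gives
$$\sum_{i\ge0}\bar v_i\le3\log\frac{N+2}2+N\bar v_N\le3\log(eN),$$
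which proves the theorem. ∎

### A.6 Proof of Theorem 4

Monotonicity follows from Lemma 3.

*Part 1.* When the counter equals $\ell$, we have $\Theta\preceq L\ell I$. Before time $k_\epsilon$, this gives $\delta\ge\epsilon^2/(2L\ell)$. The counter can then increase only if $\ell\le2L\epsilon^{-2}$, so it remains at most $1+2L\epsilon^{-2}$. By Lemma 3, each of these steps increases $\log U$ by at least $\epsilon^2/\big(4L(1+2L\epsilon^{-2})\big)$. The total increase is at most $\Delta$, which gives the bound.

*Part 2.* Start in the set $\Omega$ of Appendix A.2, which is invariant under both kinds of step. When the counter equals $\ell$, every eigenvalue of $\Sigma$ has order $1/\ell$. Let $\Delta_\ell$ be the value of $\log U^*-\log U$ when the counter first equals $\ell$.

Each step that updates only the mean increases $\log U$ by more than $\ell^{-2}$. The counter therefore stays at $\ell$ for finitely many iterations, and their number is at most $1+\ell^2(\Delta_\ell-\Delta_{\ell+1})$.

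At the last of these iterations $\delta\le\ell^{-2}$, so $|G|^2=O(1/\ell)$. By (10) and monotonicity, $\Delta_{\ell+1}=O(1/\ell)$. Summing by parts, the number of iterations needed for the counter to exceed $\bar\ell$ is at most
$$\bar\ell+\sum_{\ell\le\bar\ell}\ell^2(\Delta_\ell-\Delta_{\ell+1})\le\bar\ell+\sum_{\ell\le\bar\ell}(2\ell-1)\Delta_\ell=O(\bar\ell).$$
At iteration $k$ the counter is thus at least a constant multiple of $k$, and so $U^*-U(w_k)=O(1/k)$. The counter is also at most $k+1$, so (10) gives the matching lower bound. ∎

## References

- A. Abdolmaleki, J. T. Springenberg, J. Degrave, S. Bohez, Y. Tassa, D. Belov, N. Heess and M. Riedmiller. Relative Entropy Regularized Policy Iteration. arXiv:1812.02256, 2018.
- Y. Akimoto. Analysis of a Natural Gradient Algorithm on Monotonic Convex-Quadratic-Composite Functions. *GECCO*, 2012.
- H.-G. Beyer. Convergence Analysis of Evolutionary Algorithms That Are Based on the Paradigm of Information Geometry. *Evolutionary Computation*, 22(4), 2014.
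- M. Brun and X. A. Sun. On the Convergence of Success Conditioning for Policy Optimization. arXiv:2610.03642, 2026.
- J. A. Carrillo, F. Hoffmann, A. M. Stuart and U. Vaes. Consensus-Based Sampling. *Studies in Applied Mathematics*, 148, 2022. arXiv:2106.02519.
- K. L. Chung. On a Stochastic Approximation Method. *Annals of Mathematical Statistics*, 25:463–483, 1954.
- P. Dayan and G. E. Hinton. Using Expectation-Maximization for Reinforcement Learning. *Neural Computation*, 9:271–278, 1997.
- T. Furmston and G. Lever. A Gauss-Newton Method for Markov Decision Processes. arXiv:1507.08271, 2015.
- A. B. Kordabad, H. N. Esfahani, W. Cai and S. Gros. Quasi-Newton Iteration in Deterministic Policy Gradient. arXiv:2203.13854, 2022.
- J. Martens and R. Grosse. Optimizing Neural Networks with Kronecker-Factored Approximate Curvature. *ICML*, 2015.
- A. M. Nenu et al. A Survey of Expectation-Maximization Methods for Policy Optimization in Deep Reinforcement Learning. arXiv:2612.11873, 2026.
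- J. Nocedal and S. Wright. *Numerical Optimization*. Springer, 2006.
- J. Peters and S. Schaal. Reinforcement Learning by Reward-Weighted Regression for Operational Space Control. *ICML*, 2007.
- M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava and J. Schmidhuber. Reward-Weighted Regression Converges to a Global Optimum. *AAAI*, 2022.
- J. Wang, S. Sharifi and M. Fazlyab. Generalized Model Predictive Path Integral Control as Expectation–Maximization. arXiv:2606.00317, 2026.
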